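# Sharp consistency conditions for the kick-one-out method in high-dimensional canonical discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study which penalties make the kick-one-out method based on a generalized information criterion consistent in canonical discriminant analysis of $q+1$ normal populations with a common covariance matrix. For sample size $n$ and dimension $p$, we assume that $m=n-p-q\to\infty$ and $\min(q,\log p)/m\to0$. Thus $p/n$ may tend to one, the numbers of groups and of true variables may diverge, and the signals may vanish. We give explicit sufficient conditions that require no assumption on the covariance matrix. If the partial correlation matrix of the pooled population has bounded norm, they are sharp up to a factor $1+o(1)$. For fixed $q$ and exponentially many (in $m$) redundant variables, the critical penalty is strictly smaller than the one given by Bonferroni's inequality. Under the same correlation assumption, we obtain an exact necessary and sufficient condition when $q$ and the number of true variables are fixed, $\limsup p/n<1$ and the signals do not vanish.

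## 1 Introduction

Canonical discriminant analysis (CDA) describes the differences among several populations by a few linear functions of a $p$-dimensional observation. Suppose that $n_l\ge1$ independent observations are drawn from each of

$$\Pi_l: N_p(\mu^{(l)},\Sigma)\quad(l=1,\dots,q+1),$$

where $\Sigma$ is positive definite. Put $n=\sum_l n_l$, $\bar\mu=n^{-1}\sum_l n_l\mu^{(l)}$ and

$$\Omega=\frac1n\sum_{l=1}^{q+1}n_l(\mu^{(l)}-\bar\mu)(\mu^{(l)}-\bar\mu)'.$$

The coefficient vectors of the discriminant functions are the eigenvectors of $\Sigma^{-1}\Omega$ with positive eigenvalues. A variable is redundant if all of its coefficients vanish. The true model $j_*\subset\omega=\{1,\dots,p\}$ consists of the other variables, and $p_*=\#(j_*)$. We assume throughout that $1\le p_*<p$.

The kick-one-out (KOO) method of Zhao *et al.* (1986) and Nishii *et al.* (1988) retains a variable when deleting it from the full model increases an information criterion. Its high-dimensional consistency was studied by Fujikoshi and Sakurai (2019) for two groups and by Oda *et al.* (2020) for several groups. Write the penalty of the generalized information criterion (GIC) as $\alpha=(n/q)\log(1+\beta)$. Oda *et al.* (2020) proved consistency under

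$$p^{-1/(2r)}n\beta\to\infty\ \text{ for some } r\in\mathbb N,\qquad \beta\to0. \tag{1}$$

They assumed that $q$ and $p_*$ are fixed, $p/n\to c<1$, the group proportions have positive limits, and $\lambda_{\min}(\Sigma)$ and the signals are bounded away from zero.

Further sufficient conditions were given by Fujikoshi (2022) and by Oda *et al.* (2024). The latter treats the selection of response variables in regression, which covers CDA with diverging $q$. For the different problem of selecting explanatory variables, Bai *et al.* (2018, 2025) obtained limits of the KOO statistics and conditions for strong consistency in proportional regimes, without normality. Gaynanova and Kolar (2015) obtained optimal rates for a lasso-type method in sparse CDA. To our knowledge, the boundary of consistency of the KOO method in CDA has not been determined, and the case where $n-p$ is of order $\log p$ or smaller has not been treated.

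The aim of this paper is to find this boundary under the following high-dimensional (HD) asymptotic framework:

$$m=n-p-q\to\infty,\qquad \frac{\min(q,\log p)}{m}\to0. \tag{2}$$

All parameters may depend on $n$, and the group sizes are unrestricted. For fixed $q$, the only requirement is $n-p\to\infty$. Our conditions are sufficient for every $\Sigma$. Under a bound on the partial correlations, they are also necessary up to a factor $1+o(1)$.

In section 2, we define the method and state the assumption. In section 3, we give the main results and propose a criterion. In section 4, we evaluate the conditions numerically, and in section 5 we conclude. The proofs are in the Appendix.

## 2 Preliminaries

Let $W$ and $B$ be the within-groups and between-groups matrices of sums of squares and products, and let $T=W+B$. Define

$$F_i=\frac{(W^{-1})_{ii}}{(T^{-1})_{ii}}-1\quad(i\in\omega).$$

Then $\mathrm{GIC}(\omega\setminus\{i\})-\mathrm{GIC}(\omega)=n\log(1+F_i)-q\alpha$, so the KOO method selects

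$$\hat j=\{i\in\omega\mid F_i>\beta\},\qquad \beta=e^{q\alpha/n}-1. \tag{3}$$

The penalty is non-random. The AIC, BIC and HQC correspond to $\alpha=2$, $\log n$ and $2\log\log n$. The method is consistent if $P(\hat j=j_*)\to1$.

Next, we define the signal of a variable. Let $\rho>0$ be the unique solution of

$$\frac{n-p}{\rho}+\mathrm{tr}\{(\rho I_p+\Sigma^{-1}\Omega)^{-1}\}=n .$$

It satisfies $1-\min(p,q)/n\le\rho\le1$. Put

$$\tau_i=\frac{(\Sigma^{-1})_{ii}}{\{(\Sigma+\Omega/\rho)^{-1}\}_{ii}}-1. \tag{4}$$

Then $\tau_i>0$ if and only if $i\in j_*$. When $\min(p,q)=o(n)$, replacing $\rho$ by 1 changes $\tau_i$ only by a factor $1+o(1)$, and (4) becomes the population version of $F_i$.

Let $R$ be the matrix obtained by scaling $(\Sigma+\Omega)^{-1}$ to have unit diagonal. Up to signs, its off-diagonal entries are the partial correlations in the pooled population. The following assumption is used only for necessity.

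**A.** There is a constant $K$ such that $\lambda_{\max}(R)\le K$.

Assumption A holds if $\lambda_{\min}(\Sigma)$ is bounded away from zero and the diagonal of $\Sigma+\Omega$ is bounded. It places no restriction on the sizes of the signals. For example, $\Omega=bb'$ and $\Sigma=I_p-bb'$ with $|b|<1$ give $R=I_p$ and $\tau_i\sim b_i^2/(1-|b|^2)$.

We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean and spectral norms, and $\chi^2(q;\gamma)$ for the non-central chi-squared distribution. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 3 Main Results

We first describe the distribution of each $F_i$ (the proof is given in Appendix A).

**Lemma 3.1.** *Suppose that $m\to\infty$.*

(i) *$F_i=s_{h,i}/s_{e,i}$, where $s_{e,i}\sim\chi^2(m)$ is independent of $(s_{h,i},\gamma_i)$, and $s_{h,i}\sim\chi^2(q;\gamma_i)$ given the random variable $\gamma_i$. If $i\notin j_*$, then $\gamma_i=0$.*

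(ii) *If $J\subset j_*$ and $\log\#(J)=o(m)$, then $\gamma_i=\{1+o_p(1)\}(n-p)\tau_i$ uniformly in $i\in J$.*

(iii) *If $\liminf(n-p)/n>0$, then $\gamma_i=\{1+O_p(n^{-1/2})\}(n-p)\tau_i$ for each $i\in j_*$.*

Let

$$\kappa=\frac qm,\qquad \ell_k=\frac{2\log k}{m},\qquad \phi_i=\kappa+(1+\kappa)\tau_i .$$

By Lemma 3.1, $\phi_i$ is the approximate center of $F_i$. Let $\phi_{(1)}\le\dots\le\phi_{(p_*)}$ be the ordered centers of the true variables.

We need two critical values. The first, $L_k$, is the solution $x\ge\kappa$ of $h_\kappa(x)=\ell_k$, where

$$h_\kappa(x)=2(x-\kappa)-\kappa\log\frac x\kappa-(1+\kappa)\log\frac{1+x}{1+\kappa}. \tag{5}$$

For the second, put $\psi(v)=2v+\log(1-v)$ and $r(x)=(1+x^{-1})\log(1+x)-1$, and define

$$U_k(\beta)=\inf_{0<v\le1/2}\left[\frac{(\beta+v)\{\ell_k+\psi(v)\}}{v(1-v)}-\kappa\, r\!\left(\frac v\beta\right)\right]. \tag{6}$$

Roughly, $L_k$ is the largest of $k$ redundant statistics, and $U_k(\beta)$ is the center that $k$ statistics need in order that all of them exceed $\beta$.

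Lemma 3.1-(i), applied to one redundant variable, shows that $m\beta\to\infty$ is necessary for consistency. We therefore assume it in the main theorem (the proof is given in Appendix B).

**Theorem 3.1.** *Suppose that (2) holds and $m\beta\to\infty$. Fix $\varepsilon\in(0,1)$.*

(i) *The KOO method (3) is consistent if, for all large $n$,*

$$\beta\ge(1+\varepsilon)L_{p-p_*}\quad\text{and}\quad \phi_{(k)}\ge(1+\varepsilon)U_k(\beta)\ \text{ for all }k\le p_*.$$

(ii) *Under Assumption A, $P(\hat j=j_*)\to0$ if, for each large $n$,*

$$\beta\le(1-\varepsilon)L_{p-p_*}\quad\text{or}\quad \phi_{(k)}\le(1-\varepsilon)U_k(\beta)\ \text{ for some }k\le p_*.$$

The conditions are simpler when the number of groups is fixed.

**Corollary 3.1.** *If $q$ is fixed, Theorem 3.1 remains true with $\kappa$ replaced by $0$. That is, we may take $\phi_i=\tau_i$ and*

$$2L_k-\log(1+L_k)=\frac{2\log k}{m},\qquad U_k(\beta)=\inf_{0<v\le1/2}\frac{(\beta+v)\{\ell_k+2v+\log(1-v)\}}{v(1-v)}.$$

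For fixed $q$, a redundant $i$ and $\beta$ bounded away from zero, the beta distribution of $1/(1+F_i)$ gives $\log P(F_i>\beta)=-(m/2)\log(1+\beta)+O(\log m)$. Bonferroni's inequality therefore leads to the level $e^{\ell_k}-1$, with $k=p-p_*$. If $\ell_k$ is bounded away from zero, this exceeds $L_k$ by a factor bounded away from one. Well between the two levels, the expected number of wrongly selected variables diverges, although the probability of selecting any tends to zero. So the marginal distributions alone do not give the correct boundary.

Theorem 3.1 suggests the criterion with penalty

$$\alpha=\frac nq\log\{1+(1+\varepsilon)L_p\}, \tag{7}$$

which involves no unknown parameter. It needs nearly the weakest signals that any penalty can handle.

**Corollary 3.2.** *Suppose that (2) holds, $p\to\infty$ and $\log(p-p_*)\sim\log p$. Fix $\varepsilon\in(0,1/3]$.*

(i) *If $\phi_{(k)}\ge(1+\varepsilon)^5U_k(L_{p-p_*})$ for all $k\le p_*$, the KOO method with (7) is consistent.*

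(ii) *If Assumption A holds and $\phi_{(k)}\le(1-\varepsilon)^4U_k(L_{p-p_*})$ for some $k\le p_*$, no penalty makes the KOO method consistent.*

In this setting, for fixed $q$ and equal signals, the critical signal is

$$U_{p_*}(L_{p-p_*})\sim\begin{cases}2\big\{\sqrt{\log(p-p_*)}+\sqrt{\log p_*}\big\}^2/m&\text{if }\log p=o(m),\\[1mm] 8\log(p-p_*)\log p_*/m^2&\text{if }m=o(\log p_*).\end{cases} \tag{8}$$

The first line has the form known for exact support recovery in the Gaussian sequence model (Butucea *et al.*, 2018; Gao and Stoev, 2020). In the second line, the two logarithms multiply.

In the framework of Oda *et al.* (2020), the factors $1\pm\varepsilon$ can be removed. Let $\tau_{\min}=\min_{i\in j_*}\tau_i$.

**Theorem 3.2.** *Suppose that $q$ and $p_*$ are fixed, $\limsup p/n<1$ and $\liminf\tau_{\min}>0$. Then the KOO method (3) is consistent if*

C1. $m\beta-2\log p-(q-2)\log\log(3p)\to\infty$,

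C2. $\sqrt n\,(1-\beta/\tau_{\min})\to\infty$.

*Under Assumption A, both conditions are also necessary.*

In Oda *et al.* (2020), $\delta=\mathrm{tr}(\Sigma^{-1}\Omega)$ is bounded, and deleting a true variable lowers $\delta$ by at least a constant $c_2>0$. By (A.1) below, this gives $\tau_{\min}\ge c_2/(1+\delta)$. Since (1) implies C1 and C2, Theorem 3.2 contains their theorem. It also settles the behavior of the classical criteria away from a boundary case.

**Corollary 3.3.** *In the setting of Theorem 3.2, let Assumption A hold and $p/n\to c\in(0,1)$. The KOO method based on the BIC is consistent if $c<1-2/q$ and inconsistent if $c>1-2/q$. The methods based on the AIC and HQC are inconsistent.*

## 4 Numerical studies

We evaluate the formulas above; no new simulation is reported. Table 1 compares the critical level for fixed $q$ with the Bonferroni level.

Table 1: Critical values of $\beta$ for $k$ redundant variables

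| $\ell_k=2\log k/m$ | 0.1 | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| $L_k$ | 0.10 | 0.43 | 0.79 | 1.45 | 2.65 |
| $e^{\ell_k}-1$ | 0.11 | 0.65 | 1.72 | 6.39 | 53.60 |

Corollary 3.3 also explains the simulations of Oda *et al.* (2020), where $q=3$, so that the boundary for the BIC is $c=1/3$. At $n=1000$ they report selection probabilities of 96.81%, 50.63% and 0.12% for $p/n=0.1$, $0.3$ and $0.5$. The middle case appeared not to converge to 100%, but it lies in the consistent region. There the expected number of wrongly selected variables is of order $n^{-0.05}\sqrt{\log n}$, which decreases very slowly.

## 5 Conclusions

We have located the boundary of consistency of the KOO method in CDA under normality and the framework (2). The sufficient conditions hold for every covariance matrix, and they are sharp under Assumption A.

Some cases remain open. We do not treat bounded $m$, or the case where both $q$ and $\log p$ are at least of order $m$. When $q$ is much larger than $\log p$, we have $L_{p-p_*}\sim\kappa$, and Theorem 3.1 does not decide the case $\phi_{(1)}\sim\kappa$. For that case, Lemma 3.1 gives a finer sufficient condition. If $\log p=o(m)$, then for every fixed $\varepsilon\in(0,1)$,

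$$P(\hat j\ne j_*)\le(p-p_*)P\Big(\frac{\chi^2(q)}{\chi^2(m)}>\beta\Big)+\sum_{i\in j_*}P\Big(\frac{\chi^2(q;(1-\varepsilon)(n-p)\tau_i)}{\chi^2(m)}\le\beta\Big)+o(1),$$

with independent numerators and denominators. We have not proved a converse at this finer scale. Finally, the optimality in Corollary 3.2 is among KOO methods only.

# Appendix

We pass to subsequences freely, and "w.h.p." means with probability tending to one. Transform the observations by $\Sigma^{-1/2}$ and put $\nu=n-q-1$. Then $W\sim W_p(\nu,I_p)$ and $B=Z'Z$, where $Z=\Theta+G_1$ is independent of $W$. Here $G_1$ is a $q\times p$ standard normal matrix and $\Theta'\Theta=n\Sigma^{-1/2}\Omega\Sigma^{-1/2}$.

Let $a_i$ be the normalized $i$-th column of $\Sigma^{-1/2}$, and put $\theta_i=\Theta a_i$ and $z_i=Za_i$. Then $1+F_i=a_i'W^{-1}a_i/a_i'T^{-1}a_i$, and $\theta_i=0$ exactly when $i\notin j_*$. For $x>0$, let

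$$\tau_i(x)=\theta_i'(xI_q+\Theta\Theta'-\theta_i\theta_i')^{-1}\theta_i=\frac1{a_i'(I_p+\Theta'\Theta/x)^{-1}a_i}-1. \tag{A.1}$$

We have $\tau_i=\tau_i(n\rho)$, and $\tau_i(x)$ lies between $\tau_i(x')$ and $(x'/x)\tau_i(x')$.

We repeatedly use chi-squared tail bounds and the following fact. Let $Z_0=\Theta_0+G$ be $q\times d$ with $G$ standard normal, and put $\bar A=(dI_q+\Theta_0\Theta_0')^{1/2}$. If $q+x\le d$, then with probability at least $1-Ce^{-x}$,

$$\|\bar A^{-1}Z_0Z_0'\bar A^{-1}-I_q\|\le C\sqrt{(q+x)/d}. \tag{A.2}$$

To see this, apply the usual norm bounds to $GG'-dI_q$ and to the restriction of $G$ to the row space of $\Theta_0$. Then use $\|\bar A^{-1}\Theta_0\|\le1$ and $\|\bar A^{-1}\|\le d^{-1/2}$.

## A Proof of Lemma 3.1

Part (i) is the classical distribution of the statistic for additional information (Rao, 1973; Oda *et al.*, 2020, Lemmas C.1 and C.2, whose proofs do not use $q\le p$). It holds with

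$$s_{e,i}=\frac1{a_i'W^{-1}a_i},\qquad s_{e,i}+s_{h,i}=\frac1{a_i'T^{-1}a_i},\qquad\gamma_i=\theta_i'(I_q+Z_iW_i^{-1}Z_i')^{-1}\theta_i,$$

where $Z_i$ and $W_i$ are the restrictions of $Z$ and $W$ to $a_i^\perp$. For (ii) and (iii), we distinguish two cases.

*The case $n-p=o(n)$.* Here $q=o(n)$ and $p\sim n\rho\sim n$. Put $B_i=Z_iZ_i'=ZZ'-z_iz_i'$. Then $Z_iW_i^{-1}Z_i'=B_i^{1/2}V_i^{-1}B_i^{1/2}$, where $V_i\sim W_q(n-p,I_q)$ is independent of $Z$. Outside an event of probability $Ce^{-cm}$, we have $\|V_i\|\le C(n-p)=o(p)$ and $\lambda_{\min}(B_i)\ge p/2$. Therefore

$$\gamma_i=\{1+o(1)\}\,\theta_i'B_i^{-1/2}V_iB_i^{-1/2}\theta_i .$$

The quadratic form on the right is $\theta_i'B_i^{-1}\theta_i$ times a $\chi^2(n-p)$ variable. Now (A.1), (A.2) and a union bound over $J$ give (ii).

*The case $n-p\ge cn$.* We use Gaussian integration by parts, as is standard for deterministic equivalents (cf. Hachem *et al.*, 2013). The point is that the constants below do not depend on $\Theta$. Write $T=X'X$, where $X=M+G$ is $(n-1)\times p$, $G$ is standard normal and $M'M=\Theta'\Theta$. Put $S=T^{-1}$, $Y=XS$, $\vartheta=\mathrm{tr}\,S$ and $\bar\vartheta=E\vartheta$.

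For every unit vector $a$, the variable $1/a'Sa$ is conditionally non-central $\chi^2(n-p)$. Hence $E(a'Sa)^l\le(n-p-2l)^{-l}$ for $l=\lfloor(n-p)/4\rfloor$. The average of $(a'Sa)^l$ over the unit sphere is at least $\|S\|^l\,l!/(p+2l)^l\ge(c\|S\|)^l$. Thus every fixed moment of $n\|S\|$ is bounded. The Poincaré inequality gives $\mathrm{Var}(\vartheta)\le4E\,\mathrm{tr}\,S^3=O(n^{-2})$.

Integrating by parts in $E[GS]$ and $E[G'Y]$, and using $X'Y=I_p$, we obtain

$$E[(1+\vartheta)Y+YS]=M\,E[S],\qquad I_p=M'E[Y]+(n-p-2)E[S].$$

Put $\bar S=\{M'M/(1+\bar\vartheta)+(n-p-2)I_p\}^{-1}$ and $\Delta=E[(\vartheta-\bar\vartheta)Y+YS]$. The two identities give $E[S]-\bar S=\bar SM'\Delta/(1+\bar\vartheta)$. Since $Y'Y=S$, we have

$$|M\bar Sa|^2\le(1+\bar\vartheta)\,a'\bar Sa,\qquad|\Delta a|\le Cn^{-1}(a'E[S]a)^{1/2}.$$

Consequently $a'E[S]a=\{1+O(n^{-1})\}a'\bar Sa$, uniformly in $a$.

Put $\zeta=(n-p-2)(1+\bar\vartheta)$. Taking traces gives

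$$\frac{n-p}{\zeta}+\mathrm{tr}\{(M'M+\zeta I_p)^{-1}\}=1+O(n^{-1}).$$

The left side equals 1 at $\zeta=n\rho$, and both of its terms are decreasing in $\zeta$. Hence $\zeta=n\rho\{1+O(n^{-1})\}$. By (A.1), $1/a_i'\bar Sa_i=\{1+O(n^{-1})\}(n-p)(1+\tau_i)$.

The gradient of $a'Sa$ with respect to $G$ has norm at most $2\|S\|^{1/2}a'Sa$. Also, $\bar S^{-1}\le M'M+nI_p\le\{2+(2\|G\|^2+n)\|S\|\}T$, so every fixed moment of $a'Sa/a'\bar Sa$ is bounded. The Gaussian inequality $E|f-Ef|^4\le CE|\nabla f|^4$ (Pisier, 1986) now yields

$$E\left|\frac{(n-p)(1+\tau_i)}{s_{e,i}+s_{h,i}}-1\right|^4\le\frac C{n^2}. \tag{A.3}$$

Finally, replace $\Theta$ by $\Theta\{I_p+(t-1)a_ia_i'\}$. This multiplies $\theta_i$ by $t$ and leaves $Z_i$ and $W_i$ unchanged. It changes $\Theta\Theta'$ by a matrix of rank one, so it changes $n\rho$ by $O(1)$, uniformly in $t$. As $t\to\infty$, the new value of $(s_{e,i}+s_{h,i})/t^2$ tends to the original $\gamma_i$. Applying Fatou's lemma to (A.3) gives

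$$E\,|(n-p)\tau_i/\gamma_i-1|^4\le Cn^{-2}.$$

This proves (iii), and a union bound over at most $n$ variables proves (ii). □

## B Proofs of the theorems and corollaries

### B.1 Proof of Theorem 3.1

Let $\mathcal V(v)$ be the first term in the brackets of (6), and let $\mathcal U(v)=\mathcal V(v)-\kappa r(v/\beta)$. We have $v(1-v)\le\psi(v)\le v$ on $[0,1/2]$. Also, $0\le r(x)\le\min\{x/2,\log(1+x)\}$ and $0\le xr'(x)\le1$. Hence

$$(1+\beta/v)(\ell_k+v)\le\mathcal V(v)\le\frac{(1+\beta/v)(\ell_k+v)}{1-v}. \tag{B.1}$$

Suppose that $\beta\ge2\kappa/3$. Then $\kappa r(v/\beta)\le3v/4$, so

$$\mathcal U(v)\ge\beta+(1+\beta/v)\ell_k,\qquad \mathcal U(v)\ge\frac{\beta\,\mathcal V(v)}{\beta+v}. \tag{B.2}$$

It follows that $0\le\beta\,\partial\mathcal U/\partial\beta\le5\,\mathcal U/2$, and therefore

$$U_k(\beta)\le U_k(t\beta)\le t^3U_k(\beta)\quad(t\ge1). \tag{B.3}$$

It suffices to prove that each of the following conclusions holds w.h.p., with Assumption A in (c) and (d).

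(a) If $\beta\ge(1+\varepsilon)L_{p-p_*}$, then $\max_{i\notin j_*}F_i\le\beta$.

(b) If $\beta\ge\kappa$ and $\phi_{(k)}\ge(1+\varepsilon)U_k(\beta)$ for all $k$, then $\min_{i\in j_*}F_i>\beta$.

(c) If $\beta\le(1-\varepsilon)L_{p-p_*}$, then $\max_{i\notin j_*}F_i>\beta$.

(d) If $\beta\ge3\kappa/4$ and $\phi_{(k)}\le(1-\varepsilon)U_k(\beta)$ for some $k$, then $\min_{i\in j_*}F_i\le\beta$.

The case $\beta<3\kappa/4$ omitted in (d) is covered by (c), because $L_{p-p_*}\ge\kappa$.

By (B.3), the inequalities involving $\varepsilon$ survive, with a smaller $\varepsilon$, when $\beta$ is multiplied by a constant close to one. Our arguments for (b) and (d) need only $\beta\ge2\kappa/3$. We may therefore replace $F_i$ by any $F_i^\circ$ such that, uniformly over the variables considered,

$$\big|\sqrt{F_i}-\sqrt{F_i^\circ}\big|=o_p(1)\big(\sqrt{F_i^\circ}+\sqrt\beta\big). \tag{B.4}$$

In (a) and (c), put $k=p-p_*$ and $L=L_k$. In (d), consider only the $k$ weakest true variables. Write $\ell=\ell_k$. We treat separately the cases $\ell\to0$ and $\ell\ge c_0$, where $c_0>0$ is fixed.

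In (b), we call $k$ the rank of the variable with center $\phi_{(k)}$. Case 2 below handles all ranks with $\ell_k\ge c_0$ simultaneously. By a diagonal argument, its conclusion also holds for some sequence $c_0\to0$. The remaining ranks fall under Case 1.

**Case 1: $\ell\to0$.** By Lemma 3.1, $F_i^\circ=s_{h,i}/m$ satisfies (B.4). Its conditional mean is $\{1+o_p(1)\}\phi_i$ uniformly, and this factor is absorbed by decreasing $\varepsilon$.

Let $Y\sim\chi^2(q;\gamma)/m$ have mean $\phi$. Its variance is at most $4\phi/m$. The optimal Chernoff bound for $P(Y>\beta)$ when $\gamma=0$ is $\exp\{-m\tilde h(\beta)/2\}$. Here $\tilde h(x)=x-\kappa-\kappa\log(x/\kappa)$ for $x\ge\kappa$, and $\tilde h(x)=0$ otherwise. For the lower tail, $E\exp\{mv(\beta-Y)/(2\beta)\}=\exp\{-m\mathcal I(v)/2\}$ for $v>0$, where

$$\mathcal I(v)=\frac{v\{\phi+\kappa r(v/\beta)\}}{\beta+v}-v .$$

For $v\le1/2$, (B.1) gives

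$$\ell\le\mathcal I(v)-\frac{v\{\phi-\mathcal U(v)\}}{\beta+v}\le\frac{\ell+v^2}{1-v}. \tag{B.5}$$

*Proof of (a).* We have $\ell-\tilde h(L)=\int_\kappa^L\frac{x-\kappa}{1+x}dx\le L\tilde h(L)\le\beta\ell$. Since $\kappa\le L\le\beta/(1+\varepsilon)$, we also have $\tilde h(\beta)-\tilde h(L)\ge c\beta$. Hence $kP(Y>\beta)\le\exp\{-(c-\ell)m\beta/2\}\to0$.

*Proof of (b).* For the variable of rank $k$, choose $v$ nearly minimizing $\mathcal U$. By (B.2) and (B.5), $\mathcal I(v)\ge(1+\varepsilon/2)\ell_k$. Since $\phi\ge(1+\varepsilon)\beta$, Chebyshev's inequality also applies. Thus

$$P(Y\le\beta)\le\min\{k^{-1-\varepsilon/2},\,C/(m\beta)\},$$

and the sum over $k$ tends to zero.

*Proof of (c).* If $\beta\le(1-\varepsilon/2)\kappa$, then $q\ge m\beta\to\infty$. A single redundant variable then has $F_i/\kappa\to1$ in probability, which suffices.

Otherwise $L\ge(1+\varepsilon/2)\kappa$, so $\ell\ge\tilde h(L)\ge cL$. Hence $k\to\infty$ and $q=O(\log k)$. We now take $F_i^\circ$ from Lemma C.3, which satisfies (B.4) because $\beta\ge\kappa/2$. By convexity, $\tilde h(\beta)\le(1-\varepsilon)\ell$. Lemma C.2 gives $P(F_i^\circ>\beta)\ge ck^{-1+\varepsilon/2}$. By Lemma C.1, the probability that none of these $k$ events occurs is at most $\exp(-ck^{\varepsilon/2}/K)\to0$.

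*Proof of (d).* If $\ell/\beta\to0$, then $U_k(\beta)\sim\beta$. To see this, take $v=\{\ell\min(\beta,1)\}^{1/2}$ in (B.1), or let $v\to0$ if $\ell=0$. The weakest variable is then missed w.h.p., by Chebyshev's inequality.

Otherwise $\beta=O(\ell)$, and taking $v=\ell$ shows that $U_k(\beta)=O(\ell)$. Thus $k\to\infty$, $q=O(\log k)$ and $\tau_i=O(\ell)$ for the $k$ weakest variables. Take $F_i^\circ$ from Lemma C.3. Its mean $\phi$ is at most $(1-\varepsilon/2)U_k(\beta)$.

For $v>4\phi$, we have $\mathcal I(v)\le\phi-v/4<0$. For $v\le4\phi=O(\ell)$, (B.2) and (B.5) give $\mathcal I(v)\le\{1-\varepsilon/2+o(1)\}\ell$. Lemma C.2 yields $P(F_i^\circ<\beta)\ge ck^{-1+\varepsilon/4}$, and Lemma C.1 completes the proof as in (c).

**Case 2: $\ell\ge c_0$.** Now $m=O(\log p)$, so (2) gives $\kappa\to0$. Take $F_i^\circ$ from Lemma C.4, which satisfies (B.4). We condition on $Z$, $(\eta_a)$ and $(\xi_a)$, on an event where the approximations in Lemmas C.4 and C.5 hold. Then $F_i^\circ$ is distributed as $|t_i-x(g)|^2/D(g)$ with $g\sim N_d(0,I_d)$. Define

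$$\Phi_i(w)=-\frac2m\log E\exp\left[\frac{mw}2\left\{D(g)-\frac{|t_i-x(g)|^2}\beta\right\}\right].$$

This function is concave and $\Phi_i(0)=0$. The quantity $\exp\{-m\Phi_i(w)/2\}$ is the Chernoff bound for $F_i^\circ\le\beta$ when $w>0$, and for $F_i^\circ\ge\beta$ when $w<0$.

Suppose that $w\eta_1<1$. After tilting by $\exp\{mwD(g)/2\}$, the vector $x(g)$ is $N_q(0,C_w/m)$, with $C_w$ as in Lemma C.5. Therefore

$$\Phi_i(w)=\frac1m\sum_a\log(1-w\eta_a)+\frac1m\log\det\Big(I_q+\frac{wC_w}\beta\Big)+w\,t_i'(\beta I_q+wC_w)^{-1}t_i \tag{B.6}$$

if $\beta I_q+wC_w$ is positive definite, and $\Phi_i(w)=-\infty$ otherwise.

*Proof of (a) and (c).* Here $t_i=0$. Let $h_0(x)=2x-\log(1+x)$, which is convex and lies between $x$ and $2x$. From $h_\kappa'(x)=(x-\kappa)\{x^{-1}+(1+x)^{-1}\}$ we obtain

$$0\le h_0(x)-h_\kappa(x)\le2\kappa\{1+\log(x/\kappa)\}\quad(x\ge\kappa). \tag{B.7}$$

Thus $h_0(L)\sim\ell$ and $c_0/2\le L=O(\log p)$.

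In (a), we may assume that $\beta=(1+\varepsilon)L$. Take $f=(1+\varepsilon/2)L$ and $w=-f(1+f)$. By Lemma C.5-(i), $wC_w=-f\{I_q+o(1)\}$ and

$$\Phi_i(w)=\{1+o(1)\}h_0(f)+O(\kappa)\ge(1+\varepsilon/3)\ell .$$

A union bound proves (a).

In (c), we may assume that $\beta=(1-\varepsilon)L$. Take $f=(1-\varepsilon/2)L$ and $w_0=-f(1+f)$. For $w\le w_0$, we have $-wC_w\ge-w_0C_{w_0}>\beta I_q$, so $\Phi_i(w)=-\infty$. For $w_0<w\le0$, the second term of (B.6) is non-positive, so

$$\Phi_i(w)\le\frac1m\sum_a\log(1-w_0\eta_a)\le(1-\varepsilon/3)\ell .$$

By Lemma C.2, each redundant variable has $F_i^\circ>\beta$ with conditional probability at least $ck^{-1+\varepsilon/4}$. Integrate out the independent radii $R_i$ and apply Lemma C.1 to the rotation $O$. This proves (c).

*Proof of (b) and (d).* We have $U_k(\beta)\ge c_0$ and $\kappa r(v/\beta)\le\kappa\log(1+1/\kappa)\to0$. Hence $U_k(\beta)\sim\inf_v\mathcal V(v)$ uniformly in $k$. By Lemma C.4, the hypotheses on $\phi_i$ hold for $|t_i|^2$ with $\varepsilon/2$ in place of $\varepsilon$.

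Fix a small $\delta>0$, and let $w=v(1-v)$ with $0<v\le1/2-\delta$. The second term of (B.6) lies between $0$ and $\kappa\log(1+C/\beta)=o(1)$. Lemma C.5-(ii) gives, uniformly in $v$ and $i$,

$$\Phi_i(w)=\{1+o(1)\}\frac{|t_i|^2}{\mathcal V(v)}\{\ell_k+\psi(v)\}-\psi(v)+o(1). \tag{B.8}$$

Restricting $v$ to $(0,1/2-\delta]$ increases $\inf\mathcal V$ by a factor of at most $(1-2\delta)^{-1}$. In (b), a suitable $v$ therefore gives $\Phi_i(w)\ge(1+\varepsilon/4)\ell_k$ for the variable of rank $k$. The sum of $k^{-1-\varepsilon/4}$ over $k\ge e^{c_0m/2}$ tends to zero, which proves (b).

In (d), (B.8) gives $\Phi_i(w)\le(1-\varepsilon/4)\ell$ for $0\le w\le w_1=1/4-\delta^2$. By concavity, $\Phi_i(w)\le(w/w_1)(1-\varepsilon/4)\ell$ for $w\ge w_1$.

Moreover, $\Phi_i(w)=-\infty$ for $w\ge1/\eta_{q+1}$. Indeed, the span of the first $q+1$ coordinates contains a vector $g\ne0$ with $x(g)=0$. It satisfies $mwD(g)\ge|g|^2$, so the Gaussian integral diverges.

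Since $\eta_{q+1}\to4$, we obtain $\sup_{w\ge0}\Phi_i(w)\le(1-\varepsilon/5)\ell$ if $\delta$ is small enough. Lemmas C.2 and C.1 now prove (d) as in (c). □

### B.2 Proof of Theorem 3.2

Write $m\beta=2\log p+(q-2)\log\log(3p)+y_n$. Recall that $P(\chi^2(q)>x)$ is of exact order $x^{q/2-1}e^{-x/2}$ for $x\ge1$.

Suppose that $y_n\to\infty$. To exclude the redundant variables, we may lower $\beta$ so that $y_n\le\log n$. W.h.p., every $s_{e,i}$ is at least $m(1-n^{-1/3})$. The probability of selecting a redundant variable is then at most $pP(\chi^2(q)>m\beta-o(1))+o(1)\to0$.

Suppose instead that $y_n\le C$ along a subsequence. If $p$ is bounded, then $m\beta$ is bounded, and the method is inconsistent. If $p\to\infty$, we may raise $\beta$ so that $y_n=C$. Apply Lemma C.3 to the redundant variables. It changes the threshold $m\beta$ by $O_p(\epsilon_n\log p)=o_p(1)$, and $P(mF_i^\circ>m\beta+1)\ge c/p$. By Lemma C.1, the probability of excluding all redundant variables is at most $(1-c/p)^{(p-p_*)/K}+o(1)$, which is bounded away from one.

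For $i\in j_*$, Lemma 3.1-(iii) and $\liminf\tau_{\min}>0$ give

$$s_{h,i}=m\tau_i\{1+O_p(n^{-1/2})\},\qquad s_{e,i}=m\{1+O_p(n^{-1/2})\}.$$

Thus C2 ensures that all $p_*$ true variables are retained w.h.p.

Conversely, suppose that $\beta\ge\tau_{\min}(1-Cn^{-1/2})$ along a subsequence, and let $i$ be the weakest true variable. For some $C'$, we have $s_{h,i}\le m\tau_i(1+C'n^{-1/2})$ with probability at least $1/2$. For any fixed $C''$, the independent event $s_{e,i}\ge m(1+C''n^{-1/2})$ has probability bounded away from zero. Taking $C''>C+C'$ shows that $P(F_i\le\beta)$ does not tend to zero. □

### B.3 Proofs of the corollaries

For Corollary 3.1, note that $\kappa=o(\beta)$. Hence $\kappa r(v/\beta)=o(v)=o(\mathcal V(v))$ uniformly, and $\phi_i=\{1+o(1)\}\tau_i+o(\beta)$. If $p-p_*\to\infty$, (B.7) shows that the two versions of $L_{p-p_*}$ are asymptotically equal. If $p-p_*$ is bounded, both are $O(1/m)=o(\beta)$.

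For Corollary 3.2, we have $mL_p\ge\log p\to\infty$, and the convexity of $h_\kappa$ gives $L_p\sim L_{p-p_*}$. Part (i) follows from (B.3) and Theorem 3.1-(i). For part (ii), either $\beta\le(1-\varepsilon)L_{p-p_*}$, or (B.3) gives $U_k(\beta)\ge(1-\varepsilon)^3U_k(L_{p-p_*})$. Theorem 3.1-(ii) applies in both cases when $m\beta\to\infty$, and otherwise consistency fails anyway.

For (8), use the formulas of Corollary 3.1. If $\log p=o(m)$, then $L_k\sim\ell_k$, and (B.1) with $v=\sqrt{\beta\ell_k}$ gives $U_k(\beta)\sim(\sqrt\beta+\sqrt{\ell_k})^2$ as $\beta\to0$. If $\ell_k\to\infty$, then $L_k\sim\ell_k/2$, and $4\beta\ell_k\le U_k(\beta)\le4(\beta+1/2)(\ell_k+1/2)$.

For Corollary 3.3, all three criteria satisfy C2. The BIC has $m\beta=\{(1-c)q+o(1)\}\log n$, while the AIC and HQC have $m\beta=O(\log\log n)$. Comparing these with C1 proves the claim. □

## C Lemmas C.1–C.5 and their proofs

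### C.1 Two probability inequalities

The first lemma consists of two Brascamp–Lieb inequalities, taken from Barthe *et al.* (2011, Section 3.1 and Proposition 9).

**Lemma C.1.** *Let $u_1,\dots,u_k\in\mathbb R^d$ be unit vectors with $\sum_iu_iu_i'\le KI_d$, and let $0\le f_i\le1$ be measurable. If $G$ is a $q\times d$ standard normal matrix and $O$ is uniform on $SO(d)$, then*

$$E\prod_if_i(Gu_i)\le\prod_i\{Ef_i(Gu_i)\}^{1/K},\qquad E\prod_if_i(Ou_i)\le\prod_i\{Ef_i(Ou_i)\}^{1/(2K)}.$$

The second lemma says that the Chernoff bound is nearly attained, uniformly in the dimension. Its proof is a version of Cramér's change of measure.

**Lemma C.2.** *For each $\delta>0$ there is $c_\delta>0$ with the following property. Let $Q$ be a non-constant polynomial of degree at most two in a standard normal vector, and suppose that $\mathcal I=\sup_{t\ge0}\{-\log Ee^{tQ}\}$ is finite. Then $P(Q>0)\ge c_\delta e^{-(1+\delta)\mathcal I}$.*

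*Proof.* We first show that $P(0<S<\delta)$ is bounded away from zero over all such polynomials $S$ with mean zero and variance one. After a rotation, $S=\sum_a\{\alpha_a(g_a^2-1)+b_ag_a\}$, with the terms in decreasing order of variance. By a diagonal argument and Lyapunov's theorem, every sequence of such variables has a subsequence converging in law to

$$S_\infty=b_0g_0+\sum_{a\ge1}\{\alpha_a(g_a^2-1)+b_ag_a\},$$

which has variance one. The supports of the partial sums are increasing intervals that eventually contain 0 in their interior, and the remainders tend to zero in probability. Hence $P(0<S_\infty<\delta)>0$, and the claim follows from the portmanteau theorem.

If $EQ\ge0$, the claim proves the lemma. Otherwise, finiteness of $\mathcal I$ implies $P(Q>0)>0$. Then $Ee^{tQ}$ diverges at the right end of its domain, so the supremum is attained at an interior point $t>0$. Under the tilted law $P_t$, the polynomial $Q$ has mean zero, and suitably rotated coordinates are independent $N(\mu_a,v_a)$. Direct calculation gives

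$$\mathcal I=\frac12\sum_a(v_a-1-\log v_a+\mu_a^2),\qquad\sigma^2:=\mathrm{Var}_t(tQ)=\sum_a\Big\{\frac{(v_a-1)^2}2+v_a\mu_a^2\Big\}.$$

We have $v_a\le2+4\mathcal I$ and $(v-1)^2\le2\max(1,v)(v-1-\log v)$. Hence $\sigma\le1+3\mathcal I$. Finally,

$$P(Q>0)\ge e^{-\mathcal I-\delta\sigma/3}\,P_t(0<tQ<\delta\sigma/3),$$

and the claim bounds the last factor from below. □

### C.2 Joint representations of the statistics

Suppose that $q<p$, and put $d=p-q$. Write $Z=AQ'$, where $A$ is $q\times q$ and $(Q,Q_\perp)$ is orthogonal, all being functions of $Z$. Partition $W$ in this basis, and put $V=W_{11\cdot2}$ and $H=W_{12}W_{22}^{-1}$.

By standard Wishart theory (Fujikoshi *et al.*, 2010, Chapter 2), $H=\xi W_{22}^{-1/2}$ with $\xi$ standard normal. The matrices $Z$, $\xi$, $V\sim W_q(n-p-1,I_q)$ and $W_{22}\sim W_d(\nu,I_d)$ are independent. Let

$$b_i=Q'a_i=A^{-1}z_i,\qquad c_i=Q_\perp'a_i,\qquad y_i=b_i-Hc_i.$$

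The partitioned inverse formula gives

$$a_i'W^{-1}a_i=y_i'V^{-1}y_i+c_i'W_{22}^{-1}c_i,\qquad a_i'T^{-1}a_i=y_i'(V+A'A)^{-1}y_i+c_i'W_{22}^{-1}c_i. \tag{C.1}$$

We also put $\Upsilon=(I_p+\Theta'\Theta/n)^{-1/2}$ and $\tilde a_i=\Upsilon a_i/|\Upsilon a_i|$. Then $|\Upsilon a_i|^{-2}=1+\tau_i(n)$, and the Gram matrix of the $\tilde a_i$ is $R$. Thus Assumption A says that $\sum_i\tilde a_i\tilde a_i'\le KI_p$.

**Lemma C.3.** *Let $J\subset\omega$ with $k=\#(J)\to\infty$. Suppose that $\log k=o(m)$, $q=O(\log k)$ and $\max_{i\in J}\tau_i=O(\ell_k)$. Put $\epsilon_n=\{\log k/\min(m,p)\}^{1/2}$, which tends to zero. On an extended probability space, there are a $q\times p$ standard normal matrix $\Xi$ and non-random vectors $\mu_i$ such that $F_i^\circ=|\mu_i+\Xi\tilde a_i|^2/m$ satisfies, uniformly in $i\in J$,*

$$\sqrt{mF_i}=\{1+O_p(\epsilon_n)\}\sqrt{mF_i^\circ}+O_p(\epsilon_n\sqrt q),\qquad|\mu_i|^2=\{1+o(1)\}m\tau_i .$$

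*Proof.* All bounds below are in probability and uniform over $J$. Put

$$\bar A=(pI_q+\Theta\Theta')^{1/2},\qquad N=\bar A^{-1}ZZ'\bar A^{-1},\qquad\Gamma=(I_q+\bar A^2/m)^{-1/2},$$

and choose $A=\bar AN^{1/2}$. Note that $\|\Gamma\bar A\|\le\sqrt m$.

The matrix $H$ has density proportional to $\det(I_q+HH')^{-(\nu+q)/2}$. It can therefore also be written as $\Lambda^{-1/2}$ times an independent standard normal matrix, with $\Lambda\sim W_q(m+2q-1,I_q)$ (Dickey, 1967). Completing that normal matrix in the directions $Q$, we obtain

$$Hc_i=\Lambda^{-1/2}(G_2a_i-G_2Qb_i),$$

where $G_2$ is a $q\times p$ standard normal matrix independent of $Z$.

By (A.2), $\|N-I_q\|=O(\sqrt{q/p})$, and both $\|V/m-I_q\|$ and $\|\Lambda/m-I_q\|$ are $O(\sqrt{q/m})$. Also, $\|G_2Q\|=O(\sqrt q)$ and $|G_1a_i|+|G_2a_i|=O(\sqrt{\log k})$. Since $|\bar A^{-1}\theta_i|^2\le(n/p)\tau_i=O(\epsilon_n^2)$, both $|b_i|$ and $|y_i|$ are $O(\epsilon_n)$.

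By (C.1) and the formula for the inverse of a sum,

$$\frac{F_i}{1+F_i}=s_{e,i}\,\big|(I_q+AV^{-1}A')^{-1/2}AV^{-1}y_i\big|^2=\frac{1+O(\epsilon_n)}m\,\big|m\Gamma AV^{-1}y_i\big|^2 .$$

The preceding bounds give

$$m\Gamma AV^{-1}y_i=\Gamma z_i-\Gamma AHc_i+O(\epsilon_n\sqrt q)=\Gamma\theta_i+\Xi a_i+O(\epsilon_n\sqrt q),$$

where $\Xi=\Gamma G_1-m^{-1/2}\Gamma\bar AG_2$. This matrix is standard normal by the definition of $\Gamma$.

By (A.1), $|\Gamma\theta_i|^2=m\tau_i(n-q)/\{1+\tau_i(n-q)\}=\{1+o(1)\}m\tau_i$. In particular, $F_i=O(\epsilon_n^2)$.

Finally, $(I_p-\Upsilon)a_i$ lies in the row space of $\Theta$, and its squared length is at most $1-|\Upsilon a_i|^2\le\tau_i$. The restriction of $\Xi$ to that space has norm $O(\sqrt q)$. Thus $\Xi a_i=|\Upsilon a_i|\,\Xi\tilde a_i+O(\epsilon_n\sqrt q)$. Taking $\mu_i=\Gamma\theta_i/|\Upsilon a_i|$ completes the proof. □

For the last two lemmas, suppose that

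$$m\to\infty,\qquad q=o(m),\qquad m=O(\log p). \tag{C.2}$$

Let $\lambda_1<\dots<\lambda_d$ be the eigenvalues of $W_{22}$, and put $\eta_a=m^2/(d\lambda_a)$. By orthogonal invariance, we may write

$$W_{22}=O'\mathrm{diag}(\lambda_a)O,\qquad H=(\xi_1,\dots,\xi_d)\,\mathrm{diag}(\lambda_a^{-1/2})\,O.$$

Here $O$ is uniform on $SO(d)$, the $\xi_a$ are $N_q(0,I_q)$, and $O$, the $\xi_a$, $(\lambda_a)$ and $Z$ are independent. For $g\in\mathbb R^d$, define

$$D(g)=\frac1m\sum_a\eta_ag_a^2,\qquad x(g)=\frac1m\sum_a\sqrt{\eta_a}\,g_a\xi_a .$$

**Lemma C.4.** *Assume (C.2). Let $R_i^2\sim\chi^2(d)$ be independent of each other and of everything else, and let $u_i=c_i/|c_i|$. Put $t_i=b_i/|c_i|$ for $i\in j_*$ and $t_i=0$ otherwise. Define*

$$F_i^\circ=\frac{|t_i-x(R_iOu_i)|^2}{D(R_iOu_i)} .$$

*Then, uniformly in $i\in\omega$,*

$$\big|\sqrt{F_i}-\sqrt{F_i^\circ}\big|=o_p(1)\big(\sqrt{F_i^\circ}+m^{-1/2}\big),\qquad|t_i|=\{1+o_p(1)\}\sqrt{\tau_i}+o_p(1).$$

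*Under Assumption A, $\sum_iu_iu_i'\le CKI_d$ w.h.p.*

*Proof.* All bounds hold w.h.p., uniformly in $i$. Let $B_i=ZZ'-z_iz_i'$ and $\sigma_i=z_i'B_i^{-1}z_i$. Then $|c_i|^{-2}=1+\sigma_i$ and $|b_i|^2/|c_i|^2=\sigma_i$. By (A.2), $\lambda_{\min}(B_i)\ge p/2$ and

$$\sqrt{\sigma_i}=\{1+o(1)\}\sqrt{\tau_i}+O(\sqrt{\log p/p}). \tag{C.3}$$

Put $D_i=m\,u_i'W_{22}^{-1}u_i$. We have $m/D_i\sim\chi^2(n-p)$ and $m|Hu_i|^2/D_i\sim\chi^2(q)$, so both quantities are $O(\log p)$. Moreover,

$$\frac{b_i'(A'A)^{-1}b_i}{|c_i|^2}=\frac{|B_i^{-1}z_i|^2}{1+\sigma_i}\le\frac2p,\qquad\|(A'A)^{-1}\|\le\frac2p .$$

It follows that $y_i'(V+A'A)^{-1}y_i=O(\log p/p)\,c_i'W_{22}^{-1}c_i$. Since $V=m\{I_q+o(1)\}$ and $m=o(p)$, (C.1) gives

$$F_i=\{1+o(1)\}\tilde F_i,\qquad\tilde F_i=\frac{\big|b_i/|c_i|-Hu_i\big|^2}{D_i}.$$

On the other hand, $F_i^\circ=|t_i\sqrt d/R_i-Hu_i|^2/D_i$, and $\sqrt d/R_i=1+O(\sqrt{\log p/p})$. For $i\in j_*$, we use $|t_i|/\sqrt{D_i}\le\tilde F_i^{1/2}+O(\sqrt{\log p/m})$. For $i\notin j_*$, we use $\sqrt{\sigma_i/D_i}=O(\log p/\sqrt{pm})$. In both cases the stated approximation follows.

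Finally, $ZQ_\perp=0$ implies $\Theta Q_\perp=-G_1Q_\perp$. Hence $\|\Upsilon^{-1}Q_\perp\|^2\le1+\|G_1\|^2/n\le C$. We have $u_i=(|\Upsilon a_i|/|c_i|)\,Q_\perp'\Upsilon^{-1}\tilde a_i$, and (C.3) gives $|\Upsilon a_i|/|c_i|\to1$ uniformly. This proves the last assertion. □

### C.3 The smallest eigenvalues

The next lemma concerns the hard-to-soft edge transition of Wishart matrices (cf. Borodin and Forrester, 2003). We need it with $m$ growing arbitrarily slowly and with unbounded arguments. We prove it by the loop equations of Johansson (1998).

**Lemma C.5.** *Assume (C.2), and put $C_w=m^{-1}\sum_a\eta_a(1-w\eta_a)^{-1}\xi_a\xi_a'$. The matrix errors below are in spectral norm.*

(i) *If $0\le f=O(\log p)$ and $w=-f(1+f)$, then*

$$\frac1m\sum_a\log(1-w\eta_a)=\{1+o_p(1)\}\{2f-\log(1+f)\},\qquad C_w=\frac{I_q+o_p(1)}{1+f}.$$

(ii) *For fixed $\delta>0$, uniformly in $0\le v\le1/2-\delta$ and with $w=v(1-v)$,*

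$$\frac1m\sum_a\log(1-w\eta_a)=-\psi(v)+o_p(1),\qquad C_w=\frac{I_q+o_p(1)}{1-v}.$$

(iii) *Both $\eta_1$ and $\eta_{q+1}$ tend to 4 in probability.*

*Proof.* Put $m'=n-p-2\sim m$. The ordered eigenvalues have density proportional to $\prod_a\lambda_a^{m'/2}e^{-\lambda_a/2}\prod_{a<b}(\lambda_b-\lambda_a)$ on a convex set. The Hessian of its negative logarithm is at least $\mathrm{diag}\{m'/(2\lambda_a^2)\}$. The variance inequality of Brascamp and Lieb (1976, Theorem 4.1) therefore gives

$$\mathrm{Var}\sum_a\varphi(\lambda_a)\le\frac2{m'}E\sum_a\lambda_a^2\varphi'(\lambda_a)^2. \tag{C.4}$$

For the functions $\varphi$ used below, integration by parts gives

$$E\Big[2\sum_a\varphi'(\lambda_a)+\sum_a\varphi(\lambda_a)\Big(\frac{m'}{\lambda_a}-1\Big)+\sum_{a\ne b}\frac{\varphi(\lambda_a)-\varphi(\lambda_b)}{\lambda_a-\lambda_b}\Big]=0. \tag{C.5}$$

First, take $\varphi(\lambda)=\lambda/(\lambda+z)$ with $0\le z\le1$, and put $S_l=\sum_a(\lambda_a+z)^{-l}$. Then (C.5) reads

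$$E[zS_1^2+zS_2+(m'+z)S_1]=d .$$

We have $zS_2\le S_1$, and (C.4) gives $\mathrm{Var}(S_1)\le(2/m')ES_1^2$.

Let $s(w)=m^{-1}\sum_a\eta_a/(1-w\eta_a)$. For $z=-wm^2/d$, we have $s(w)=mS_1/d$. Hence $|w|\{Es(w)\}^2+Es(w)=1+o(1)$. With $w=-f(1+f)$, it follows that

$$E\,|(1+f)s(w)-1|\to0\quad\text{uniformly in }-d/m^2\le w\le0. \tag{C.6}$$

Since $m^{-1}\sum_a\log(1-w\eta_a)=\int_w^0s(w')dw'$, integrating (C.6) proves the first assertion of (i).

Next, take $\varphi(\lambda)=\lambda^{-l}$ with $l\le m^{1/3}$, and put $P_l=\sum_a\lambda_a^{-l}$. Then (C.5) gives $EP_1=d/m'\to\infty$ and

$$(m'-l)EP_{l+1}=EP_l+\sum_{b=1}^lE[P_bP_{l+1-b}].$$

By (C.4), $\mathrm{Var}(P_b)\le(2b^2/m')EP_b^2=o(EP_b^2)$ uniformly. The Cauchy–Schwarz inequality then gives

$$EP_{l+1}\le\frac{1+o(1)}m\sum_{b=1}^lEP_b\,EP_{l+1-b}.$$

This is the recursion for the Catalan numbers, which are bounded by powers of 4. By induction, $EP_l\le m\{(4+o(1))d/m^2\}^l$, so $E\eta_1^l\le m\{4+o(1)\}^l$. Taking $l=\lfloor m^{1/3}\rfloor$ yields $\eta_1\le4+o_p(1)$.

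The measure $m^{-1}\sum_a\eta_a\delta_{\eta_a}$ is therefore supported in $[0,5]$ w.h.p. By (C.6), its transform $s(w)$ tends to $2/(1+\sqrt{1-4w})$ for each $w\le0$. Hence it converges weakly in probability to the law with density $(2\pi)^{-1}\sqrt{(4-\eta)/\eta}$ on $(0,4)$.

Each atom has mass at most $5/m$, so every neighborhood of 4 contains at least $cm>q$ of the $\eta_a$ w.h.p. This proves (iii). It also follows that $s(w)\to1/(1-v)$ uniformly in the range of (ii). Integrating in $w$ proves the first assertion of (ii).

Finally, $C_w$ is a weighted sum of the matrices $\xi_a\xi_a'$, with total weight $s(w)$. In both (i) and (ii), the largest weight is $O_p(s(w)/m)$. Bernstein's inequality on a net of the unit sphere of $\mathbb R^q$ gives

$$\|C_w-s(w)I_q\|=O_p(\sqrt{q/m})\,s(w).$$

In (ii), $C_w$ is increasing in $w$ and its limit is continuous, so the convergence is uniform. □
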